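# Nearly-Optimal Dimension Dependence in Locally Observable Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally observable partial monitoring games have $O(\sqrt T)$ minimax regret, but the factor in front of $\sqrt T$ is poorly understood. We determine its worst-case dependence on the dimension $r$ of the polytope spanned by the loss vectors. Let $v$ measure how noisily neighboring actions can be compared. The rate is $\tilde\Theta(v\,r^{3/2}\sqrt T)$ for *centered* games, in which all actions tie under some full-support outcome distribution, and $\tilde\Theta(v\,r^{2}\sqrt T)$ in general. For non-degenerate centered games with $m$ signals it is $\tilde\Theta(m\,r^{3/2}\sqrt T)$. In each case the upper and lower bounds differ by $O(\sqrt{\log T})$. Our algorithm for centered games works in loss space: a linear learner recommends a point of the polytope, and we invert this point into a distribution over vertices and edges that has the right mean and explores enough.

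## 1 Introduction

In many repeated decisions, the learner does not get to see its own loss. An inspector who lets a product through never learns whether it was defective. An operator who deploys a routing plan may only be able to measure how it compares with a slightly modified plan. *Partial monitoring* models such problems. The learner picks one of $k$ actions, an adversary picks one of $d$ outcomes, and the pair determines a hidden loss and one of $m$ visible signals.

The minimax regret of a finite game is $0$, $\Theta(T^{1/2})$, $\Theta(T^{2/3})$ or $\Theta(T)$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019a,b). The $T^{1/2}$ class consists of the non-trivial *locally observable* games. In these games, two neighboring actions can be compared without playing anything worse than both.

Lattimore and Szepesvári (2019b) point out that this classification concerns only the horizon and leaves the leading constant poorly understood. For non-degenerate games they obtain $O(mk^{3/2}\sqrt{T\log k})$ regret (Lattimore and Szepesvári, 2019b, 2020). When actions are plans or rankings, however, $k$ is exponentially large while the loss vectors span a polytope of small dimension $r$. Under bandit feedback the worst-case regret is then $\tilde\Theta(r\sqrt T)$ (Dani et al., 2007; Bubeck et al., 2012). We ask for the corresponding rate under local observability.

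**Our contributions.** There are two answers, depending on whether the game is centered. Below, $v$ is the observability constant of Definition 2.1. It is at most $4m$ in non-degenerate games.

| Locally observable games | Upper bound | Lower bound |
|---|---|---|
| Centered | $O(v\,r^{3/2}\sqrt{T\log T})$ | $\Omega(v\,r^{3/2}\sqrt T)$ |
| Centered and non-degenerate | $O(m\,r^{3/2}\sqrt{T\log T})$ | $\Omega(m\,r^{3/2}\sqrt T)$ |
| All | $O(v\,r^{2}\sqrt{T\log T})$ | $\Omega(v\,r^{2}\sqrt T)$ |

Thus linear bandits, centered games and general games have the three distinct exponents $1$, $3/2$ and $2$. We also prove the bound $O(v\,r^{3/2}\sqrt{T\log k})$ for all games, and our second lower bound matches it up to a constant. Since $r\le k-1$, it implies the earlier $O(mk^{3/2}\sqrt{T\log k})$ bound.

Our starting point is an idea of Balcan et al. (2025), who build on Bernasconi et al. (2023). To learn in Stackelberg games, they replace each strategy by its vector of payoffs against the finitely many opponent types. A linear bandit algorithm recommends such a vector, and the learner inverts it into a strategy. In their setting any preimage will do, because the payoff is observed. In ours only the *edges* of the polytope can be observed, so the choice of preimage is the main difficulty.

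In Section 3.1 we show that every interior point has a preimage that puts enough weight on edges. In games that are not centered, some edges cannot be observed. Section 3.2 handles these games by a random walk along the remaining edges, at the cost of a factor $\sqrt r$. Section 4 shows that this factor is necessary.

### 1.1 Related work

**Finite partial monitoring.** The closest results are those of Lattimore and Szepesvári (2019b, 2020). They add up local comparisons along a tree of neighboring actions. The tree can have depth $k-1$, and their bounds are polynomial in $k$. Lattimore and Szepesvári (2019a) show that linear dependence on the number of signals is necessary. Our lower bounds reuse their idea of hiding information in a long chain of signals. Balagopalan et al. (2026) study contextual games with function approximation.

**Linear and combinatorial partial monitoring.** Lin et al. (2014) and Chaudhuri and Tewari (2016) allow exponentially many actions and obtain $\tilde O(T^{2/3})$ regret under global observability. Kirschner et al. (2020) and Di Gennaro et al. (2025) obtain $\tilde O(\sqrt T)$ regret in stochastic and adversarial linear games, respectively. Their bounds involve game-dependent alignment constants, which measure how well actions that need not be neighbors can be compared. Our assumption concerns neighbors only. Centeredness is the finite counterpart of the assumption, made by Di Gennaro et al., that the outcome set contains a ball around the origin.

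**Tools.** Algorithm 1 uses the barrier method of Abernethy et al. (2012). The weights in its inversion step are the Wachspress coordinates and the matrix of Izmestiev (2010). The equilibrium identity relating them is known; see Winter (2024). Algorithm 2 is a form of exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021; Xu and Zeevi, 2023), and our contribution there is the geometric Lemma 3.3. Its proof draws on randomized shadow paths (Dadush and Hähnle, 2016) and on trace bounds for smoothed potentials (Abernethy et al., 2014).

## 2 Preliminaries

Each action $a\in[k]$ has a known loss vector $\ell_a\in[0,1]^d$ and a known signal map $\sigma_a$ on $[d]$ that takes at most $m$ values. An adversary fixes outcomes $x_1,\dots,x_T\in[d]$, where $T\ge2$. In round $t$ the learner plays $a_t$ and observes only $\sigma_{a_t}(x_t)$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\ell_{a_t}(x_t)-\min_a\sum_{t=1}^T\ell_a(x_t).$$

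The *loss polytope* is $P=\operatorname{conv}\{\ell_a\}$. Its direction space is $\mathcal L=\operatorname{span}\{\ell_a-\ell_b\}$, and the *dimension* of the game is $r=\dim\mathcal L\le\min\{k-1,d\}$. For $y\in\mathbb R^d$, let $h(y)=\min_a\langle\ell_a,y\rangle$, and let $F(y)$ be the face of $P$ on which the minimum is attained. We write $y>0$ if all coordinates of $y$ are positive, and $\mathbf 1_x$ for a standard basis vector.

An edge $E$ of $P$ is a *Pareto edge* if $E=F(y)$ for some $y>0$. We write $e$ for the difference of the endpoints of $E$, and set $N(E)=\{c:\ell_c\in E\}$. In the usual terminology, the endpoints of Pareto edges are the neighboring actions and $N(E)$ is their neighborhood. If there is no Pareto edge, one action is optimal for every outcome. We exclude this case.

**Definition 2.1 (Local observability).** A game is *$v$-locally observable* if for every Pareto edge $E$ there are real functions $f_c$, $c\in N(E)$, with
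$$e=\sum_{c\in N(E)}f_c\circ\sigma_c\qquad\text{and}\qquad\sum_{c\in N(E)}\|f_c\|_\infty\le v\,\|e\|_\infty .$$
We fix such functions and let $\rho_E$ be the distribution on $N(E)$ with $\rho_E(c)\propto\|f_c\|_\infty$.

A game is locally observable in the standard sense exactly when this holds for some finite $v$. Necessarily $v\ge1$. Because we normalize by $\|e\|_\infty$ and sum over $c$, our $v$ can exceed the constant of the same name in Lattimore and Szepesvári (2019b).

**Definition 2.2 (Centered and non-degenerate games).** A game is *centered* if $F(y^\circ)=P$ for some $y^\circ>0$. It is *non-degenerate* if every action is the unique optimal action for some $y>0$.

In a centered game every edge is a Pareto edge, since $F(y^\circ+\tau y)=F(y)$ for $\tau>0$. For example, a game is centered if its outcomes come in pairs that induce opposite loss differences.

The next two facts are essentially known (Lattimore and Szepesvári, 2020; Bhaskara et al., 2023). Appendix A has short proofs.

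**Lemma 2.3.** *A non-degenerate locally observable game is $4m$-locally observable.*

**Lemma 2.4.** *Let $q=2r$. There are outcomes $o_1,\dots,o_q$, not necessarily distinct, such that $\|u\|:=\big(\sum_{i}u(o_i)^2\big)^{1/2}\ge\|u\|_\infty$ for all $u\in\mathcal L$.*

From now on $\|\cdot\|$ denotes this Euclidean norm on $\mathcal L$. The squared diameter of $P$ in this norm is at most $q$.

## 3 A reduction to learning in loss space

### 3.1 Centered games

Translate $P$ into $\mathcal L$, which does not change the regret, and identify $(\mathcal L,\|\cdot\|)$ with Euclidean $\mathbb R^r$. Each outcome $x$ becomes a vector $\theta_x$ with $u(x)=\langle u,\theta_x\rangle$ for $u\in\mathcal L$. Write $\bar e=e/\|e\|$. Our linear learner is follow-the-regularized-leader with the universal barrier of Nesterov and Nemirovskii (1994), which up to an additive constant is
$$\Psi(w)=\log\int_{\mathbb R^r}\exp\Big(-\max_a\langle\ell_a-w,y\rangle\Big)\,dy .$$
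The following lemma inverts its recommendations.

**Lemma 3.1 (Inversion).** *For every $w$ in the interior of $P$ there is a probability distribution, with mass $\alpha_a$ on each vertex $\ell_a$ and mass $\beta_E$ on each edge $E$, such that*
$$\sum_a\alpha_a\ell_a+\sum_E\beta_E\operatorname{mid}(E)=w\qquad\text{and}\qquad\sum_E\beta_E\,\bar e\bar e^\top\succeq\frac1{2r}\,\nabla^2\Psi(w)^{-1}.$$

Here $\operatorname{mid}(E)$ is the midpoint of $E$. By the first property, exploring these edges costs nothing relative to playing $w$. By the second, the edges cover every direction in which the linear learner can move.

We also use a small amount of forced exploration. The edge directions span $\mathbb R^r$. The theorem of Kiefer and Wolfowitz (1960) therefore gives a distribution $\pi$ on edges such that $V_0=\sum_E\pi_E\bar e\bar e^\top$ satisfies $\bar e^\top V_0^{-1}\bar e\le r$ for every edge.

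> **Algorithm 1: Reduction to linear learning by edge sampling**
>
> **Input:** $\eta>0$ and $\gamma\in(0,1/2]$. For $t=1,\dots,T$:
>
> 1. Let $w_t=\arg\min_w\ \eta\sum_{s<t}\langle w,\hat\theta_s\rangle+\Psi(w)$.
> 2. Invert $w_t$ into $(\alpha,\beta)$ by Lemma 3.1. Set $V_t=(1-\gamma)\sum_E\beta_E\bar e\bar e^\top+\gamma V_0$.
> 3. Draw a vertex or an edge from $(1-\gamma)(\alpha,\beta)+\gamma\pi$. If it is a vertex, play it and set $\hat\theta_t=0$.
> 4. If it is an edge $E$, flip a fair coin.
>    - On heads, play $c\sim\rho_E$, observe $\sigma$, and set $\hat\theta_t=\frac{2f_c(\sigma)}{\rho_E(c)\|e\|}V_t^{-1}\bar e$.
>    - On tails, play a random endpoint of $E$ with mean $2\operatorname{mid}(E)-\sum_c\rho_E(c)\ell_c$, and set $\hat\theta_t=0$.

**Theorem 3.2.** *In every centered $v$-locally observable game, Algorithm 1 with $\eta=\frac1{4v}\sqrt{\frac{\log T}{rT}}$ and $\gamma=\min\{\frac12,\frac{16r\log T}{T}\}$ has regret $R(T)\le12\,v\,r^{3/2}\sqrt{T\log T}$.*

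### 3.2 Extension to general games

Without centeredness, Lemma 3.1 may put weight on edges that cannot be observed. We show instead that whenever information is valuable, some inexpensive Pareto edge provides it. We return to the original coordinates in $\mathbb R^d$. For an outcome distribution $\mu$, the *gap* of an edge is $\Delta_E=\max_{\ell\in E}\langle\ell,\mu\rangle-h(\mu)$.

**Lemma 3.3 (Steep edges).** *For every distribution $\mu>0$ and every $\epsilon>0$ there is a point $g\in P$ such that, for all distributions $\nu>0$,*
$$\langle g,\nu\rangle-h(\nu)\le\epsilon+128\,r^2\max_{E\ \mathrm{Pareto}}\frac{\langle e,\nu-\mu\rangle^2}{\|e\|^2(\Delta_E+\epsilon)} .$$

To turn this into an algorithm, we discretize loss space. Let $\mathcal N$ be a maximal set of actions whose loss vectors are more than $1/T$ apart in $\|\cdot\|_\infty$. A volume comparison in $\mathcal L$ gives
$$\log|\mathcal N|\le\Lambda:=\min\{\log k,\ r\log(2T+1)\}.$$

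> **Algorithm 2: Exploration by optimization over a net**
>
> **Input:** $\epsilon>0$. Set $\eta=\epsilon/(256v^2r^3)$ and let $Q_1$ be uniform on $\mathcal N$. For $t=1,\dots,T$:
>
> 1. Find full-support distributions $p$ on $[k]$ and $Q(\cdot\mid a,\sigma)$ on $\mathcal N$ such that, for all $x\in[d]$ and $b\in\mathcal N$,
> $$\sum_ap(a)\Big[\ell_a(x)-\ell_b(x)-\frac1\eta\log\frac{Q(b\mid a,\sigma_a(x))}{Q_t(b)}\Big]\le3\epsilon.\tag{1}$$
> 2. Play $a_t\sim p$, observe $\sigma$, and set $Q_{t+1}=Q(\cdot\mid a_t,\sigma)$.

Step 1 is a convex feasibility problem in the variables $p(a)$ and $p(a)Q(b\mid a,\sigma)$.

**Theorem 3.4.** *In every $v$-locally observable game, (1) is always feasible. With $\epsilon=16\,v\,r^{3/2}\sqrt{\Lambda/(3T)}$, Algorithm 2 has regret $R(T)\le56\,v\,r^{3/2}\sqrt{T\Lambda}+1$.*

## 4 Matching lower bounds

Both lower bounds use non-degenerate games and i.i.d. outcomes. In the first, $P$ is the convex hull of the edge midpoints of a cube. The learner has to determine $r$ signs, and each action reveals information about only one of them.

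**Theorem 4.1.** *For all integers $K\ge1$ and $r\ge8$ there is a non-degenerate, centered, $8K$-locally observable game of dimension $r$ with $m\le7K$ and the following property. For all $T\ge K^2r^3$, every algorithm has $R(T)\ge K\,r^{3/2}\sqrt T/160$ on some outcome sequence.*

In the second, the faces $F(y)$ with $y>0$ form exponentially many cubes that are glued together at one vertex. Finding the right cube means identifying a codeword of length $\Theta(r)$, which is as hard as an $r$-dimensional linear bandit. Each edge carries only a $\Theta(1/r)$ fraction of the advantage of its cube, and this costs a second factor of $r$.

**Theorem 4.2.** *There are absolute constants $c_0,r_0>0$ such that for all integers $K\ge1$ and $r\ge r_0$ there is a non-degenerate, $10K$-locally observable game of dimension at most $r$ with $\log k\le r$ and the following property. For all $T\ge K^2r^6$, every algorithm has $R(T)\ge c_0K\,r^2\sqrt T$ on some outcome sequence.*

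Together with Lemma 2.3 and Theorems 3.2 and 3.4, these results give the table in Section 1 for all $v\ge10$, $m\ge7$, $r\ge\max\{8,r_0\}$ and all $T$ above the stated polynomial thresholds.

## 5 Other applications

### 5.1 Combinatorial optimization from local comparisons

Let $\mathcal V\subseteq\{0,1\}^n$ be a set of solutions, such as matchings or tours. The adversary picks $\theta\in\{\pm1\}^n$. The learner picks $a\in\mathcal V$ together with a vertex $b$ adjacent to $a$ in $\operatorname{conv}\mathcal V$. It suffers $\frac12+\frac{\langle a,\theta\rangle}{2n}$ and sees only $\langle a-b,\theta\rangle$. All actions tie under the uniform distribution, and each edge is observed directly, so $v=1$. Theorem 3.2 gives the following.

**Corollary 5.1.** *For every $\mathcal V$, this problem admits regret $O(n^{3/2}\sqrt{T\log T})$.*

### 5.2 Partial monitoring with side information

Suppose that the learner first sees a context, which selects the game for that round. All these games share the outcome set $[d]$, have dimension at most $r$, and are $v$-locally observable. A policy maps contexts to actions. The two regimes considered by Balcan et al. (2025) can then be handled without observing losses.

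**Corollary 5.2.** *There is an algorithm whose expected loss exceeds that of every fixed policy by at most $56\,v\,r^{3/2}\sqrt{dT\log(T+1)}+d$ in both of the following cases: the contexts are i.i.d. and the outcomes are fixed in advance, or the outcomes are i.i.d. and the contexts are fixed in advance. It needs to know neither the case nor the distribution.*

## 6 Conclusion

Up to a factor $\sqrt{\log T}$, the worst-case regret of locally observable games is $v\,r^{3/2}\sqrt T$ when the game is centered and $v\,r^2\sqrt T$ in general.

Some questions remain. The game in Theorem 4.2 has $\Theta(vr^2)$ signals and exponentially many outcomes. For non-centered games parameterized by $m$ instead of $v$, or by $d$ instead of $r$, our results therefore only place the exponent between $3/2$ and $2$. In addition, the weights in Lemma 3.1 are given by volumes, and we do not claim an efficient implementation of Algorithm 1.

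## A Appendix for Section 2: Preliminaries

**Proof of Lemma 2.3.** Here $N(E)$ consists of two actions $a,b$, and $e=f_a\circ\sigma_a+f_b\circ\sigma_b$. Form a bipartite graph on the signals of $a$ and the signals of $b$, joining $\sigma_a(x)$ to $\sigma_b(x)$ for each outcome $x$. Within a connected component, we may add a constant to $f_a$ and subtract it from $f_b$. So we may assume that one node of each component has value zero. Every other value is an alternating sum of at most $2m-1$ entries of $e$. Hence $\|f_a\|_\infty+\|f_b\|_\infty\le4m\|e\|_\infty$. ∎

**Proof of Lemma 2.4.** Fix a basis of $\mathcal L$ and write $u(x)=\langle u,\theta_x\rangle$. The vectors $\theta_x$ span $\mathbb R^r$. Choose $o_1,\dots,o_q$ to maximize the determinant of $M=\sum_i\theta_{o_i}\theta_{o_i}^\top$, and let $\tau_{xy}=\theta_x^\top M^{-1}\theta_y$. Replacing $o_i$ by $x$ multiplies the determinant by $(1-\tau_{o_io_i})(1+\tau_{xx})+\tau_{o_ix}^2$, which is therefore at most $1$. Summing over $i$ gives $(q-r)(1+\tau_{xx})+\tau_{xx}\le q$, so $\tau_{xx}\le1$. By Cauchy–Schwarz, $u(x)^2\le\tau_{xx}\,u^\top Mu\le\|u\|^2$. ∎

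## B Appendix for Section 3: A reduction to learning in loss space

### B.1 Centered games

**Proof of Lemma 3.1.** Let $a,b$ index the vertices of $P$. Put $u_a=\ell_a-w$ and $s_a=\|u_a\|^2\le q$. Let $Y$ have density $\phi(y)\propto\exp(-\max_a\langle u_a,y\rangle)$. This density is Lipschitz, and it decays exponentially because $w$ is interior. Since $\Psi$ is a log-Laplace transform, $\nabla^2\Psi(w)=\operatorname{Cov}(Y)$.

Let $C_a$ be the cone on which $a$ attains the maximum, and let $p_a=\Pr(Y\in C_a)$. The facets of $C_a$ are the sets $C_a\cap C_b$ with $b$ adjacent to $a$. Their outward unit normals are $(u_b-u_a)/\|u_b-u_a\|$. Define
$$\lambda_{ab}=\frac1{\|u_a-u_b\|}\int_{C_a\cap C_b}\phi ,$$
where the integral is with respect to $(r-1)$-dimensional measure. On $C_a$ we have $\nabla\phi=-u_a\phi$, so the divergence theorem gives
$$p_au_a=\sum_{b\sim a}\lambda_{ab}(u_a-u_b).\tag{2}$$
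Multiplying by arbitrary numbers $g_a$ and summing over $a$, we get
$$\sum_ap_ag_au_a=\sum_{\text{edges }ab}\lambda_{ab}(g_a-g_b)(u_a-u_b).\tag{3}$$
Taking $g_a=1$, and then taking $g_a$ to be a coordinate of $u_a$, yields
$$\sum_ap_au_a=0,\qquad H:=\sum_ap_au_au_a^\top=\sum_{\text{edges }ab}\lambda_{ab}\,ee^\top .$$

Let $A$ be the vertex with $Y\in C_A$. Integration by parts gives $\mathbb E[u_AY^\top]=-\int\nabla\phi(y)\,y^\top dy=I$. The covariance matrix of $(u_A,Y)$ therefore has diagonal blocks $H$ and $\operatorname{Cov}(Y)$, and off-diagonal blocks $I$. Taking a Schur complement,
$$H\succeq\operatorname{Cov}(Y)^{-1}=\nabla^2\Psi(w)^{-1}.\tag{4}$$

Next, comparing the coefficients of $u_a$ and $u_b$ verifies the identity
$$\|u_a-u_b\|^2(u_a+u_b)=2\langle u_a-u_b,u_a\rangle u_a+2\langle u_b-u_a,u_b\rangle u_b-(s_a-s_b)(u_a-u_b).$$
Sum it over edges with weights $\lambda_{ab}$. By (2), the first two terms contribute $2\sum_ap_as_au_a$. By (3), the last contributes $-\sum_ap_as_au_a$. Hence
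$$\sum_{\text{edges }ab}\lambda_{ab}\|e\|^2(u_a+u_b)=\sum_ap_as_au_a.\tag{5}$$

Let $C=q+\operatorname{tr}H\le2q$, and define
$$\alpha_a=\frac{p_a(q-s_a)}C,\qquad\beta_{ab}=\frac{2\lambda_{ab}\|e\|^2}C.$$
These numbers are nonnegative and sum to $(q-\operatorname{tr}H+2\operatorname{tr}H)/C=1$. By (5) and $\sum_ap_au_a=0$,
$$\sum_a\alpha_au_a+\sum_{\text{edges }ab}\beta_{ab}\frac{u_a+u_b}2=0,$$
which is the first claim. Finally, $\sum_E\beta_E\bar e\bar e^\top=2H/C\succeq H/q$, so (4) gives the second. ∎

**Proof of Theorem 3.2.** We use two published facts. First, $\Psi$ is an $r$-self-concordant barrier for $P$ (Lee and Yue, 2021). Consequently $\Psi(u)-\Psi(w_1)\le r\log T$ whenever $u=(1-1/T)\ell+w_1/T$ with $\ell\in P$. Second, write $\|\theta\|_t^2=\theta^\top\nabla^2\Psi(w_t)^{-1}\theta$. If $\eta\|\hat\theta_t\|_t\le1/4$ for all $t$, then for every interior point $u$ (Abernethy et al., 2012),
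$$\sum_t\langle w_t-u,\hat\theta_t\rangle\le\frac{\Psi(u)-\Psi(w_1)}\eta+2\eta\sum_t\|\hat\theta_t\|_t^2.\tag{6}$$

If $T<32r\log T$, the claimed bound exceeds $T$. So assume that $\gamma=16r\log T/T\le1/2$, and note that $\gamma=256\eta^2v^2r^2$.

Condition on the past. Given that edge $E$ is drawn, the mean loss vector played is $\operatorname{mid}(E)$, and the mean of $\hat\theta_t$ is $V_t^{-1}\bar e\,\langle\bar e,\theta_{x_t}\rangle$. Thus $\mathbb E\hat\theta_t=\theta_{x_t}$. By Lemma 3.1, the expected loss is at most $\langle w_t,\theta_{x_t}\rangle+\gamma$.

The scalar factor in $\hat\theta_t$ has absolute value at most $2v\|e\|_\infty/\|e\|\le2v$. Lemma 3.1 also gives $\nabla^2\Psi(w_t)^{-1}\preceq4rV_t$. So on heads,
$$\|\hat\theta_t\|_t^2\le16v^2r\ \bar e^\top V_t^{-1}\bar e .$$
Since $V_t\succeq\gamma V_0$, this is at most $16v^2r^2/\gamma=1/(16\eta^2)$, and (6) applies. Averaging over the edge and the coin gives
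$$\mathbb E\|\hat\theta_t\|_t^2\le8v^2r\operatorname{tr}(V_t^{-1}V_t)=8v^2r^2 .$$

Let $\ell$ be the loss vector of the best action, and take expectations in (6). Replacing $\ell$ by $u$ costs at most $1$, so
$$R(T)\le\frac{r\log T}\eta+16\eta v^2r^2T+\gamma T+1=8vr^{3/2}\sqrt{T\log T}+16r\log T+1 .$$
The claim follows because $16r\log T\le\sqrt{8rT\log T}$ and $1\le\sqrt{T\log T}$. ∎

### B.2 General games

For $\xi\in[0,1]^q$ let $U\xi=\sum_i\xi_i\mathbf 1_{o_i}$. Then $0\le\langle\ell,U\xi\rangle\le q$ for all $\ell\in P$. By Lemma 2.4, $U^\top$ is injective on $\mathcal L$.

**Lemma B.1.** *Let $y(s)=y_0(s)+\omega(s)U\xi$, where $y_0$ and $\omega$ are affine in $s$ and positive on $(0,1)$, and $\xi$ is uniform on $[0,1]^q$. Write $\dot y=dy/ds$. Almost surely, $F(y(s))$ is a vertex for all $s\in(0,1)$ except finitely many $s_j$, at which it is a Pareto edge $E_j$ with $\langle e_j,\dot y\rangle\ne0$. Moreover,*
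$$\mathbb E\sum_j\frac{\omega(s_j)\|e_j\|^2}{|\langle e_j,\dot y\rangle|}\le q .$$

*Proof.* Let $u$ be the difference of two distinct vertices. Almost surely $\langle u,y(1/2)\rangle\ne0$. The affine function $\langle u,y(s)\rangle$ then has at most one root, and its slope is nonzero if it has one.

If $u,u'$ are linearly independent differences, the pair $(\langle u,U\xi\rangle,\langle u',U\xi\rangle)$ has a density in the plane. A common root in $(0,1)$ forces this pair onto the smooth curve $s\mapsto-(\langle u,y_0(s)\rangle,\langle u',y_0(s)\rangle)/\omega(s)$, which has measure zero. This proves the first claim.

For the second, fix $i$ and all coordinates of $\xi$ except $\xi_i$. It suffices to show that
$$\int_0^1\sum_j\frac{\omega(s_j)e_j(o_i)^2}{|\langle e_j,\dot y\rangle|}\,d\xi_i\le1.\tag{7}$$
Take an edge $E$ with $e(o_i)\ne0$. For each $s$, the equation $\langle e,y(s)\rangle=0$ has a unique solution $\xi_i=\psi_E(s)$. The function $\psi_E$ is a ratio of affine functions, so it is constant or injective. If it is constant, $E$ contributes nothing to (7). Otherwise, differentiating the equation gives $|\langle e,\dot y\rangle|=\omega(s)\,|e(o_i)|\,|\psi_E'(s)|$.

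Let $I_E$ be the set of $s\in(0,1)$ such that $\psi_E(s)\in(0,1)$ and $F(y(s))=E$ when $\xi_i=\psi_E(s)$. Substituting $\xi_i=\psi_E(s)$ shows that $E$ contributes at most $\int_{I_E}|e(o_i)|\,ds$ to (7).

Now fix $s$. The function $\xi_i\mapsto h(y(s))/\omega(s)$ is concave with slopes in $[0,1]$. For each $E$ with $s\in I_E$, its slope drops by $|e(o_i)|$ at $\psi_E(s)$, and these points are distinct. Hence $\sum_{E:\,s\in I_E}|e(o_i)|\le1$. Integrating over $s$ gives (7). ∎

**Proof of Lemma 3.3.** Let $\delta=\nu-\mu$, and let $\alpha$ be any positive number that is at least the maximum in the statement. Set $\tau=8\alpha q$. For independent uniform $\xi,\xi'\in[0,1]^q$, consider
$$y(s)=\mu+s\delta+\frac\epsilon q\,U\xi+s\tau\,U\xi' .$$
Almost surely, $F(y(0))$ and $F(y(1))$ are vertices, which we call $b_0$ and $b_1$. Define $g=\mathbb E\,b_0$. It depends only on $\mu$ and $\epsilon$.

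By Lemma B.1, the minimizer walks from $b_0$ to $b_1$ along Pareto edges $E_j$. Orient $e_j$ as the earlier vertex minus the later one. Then $\langle e_j,\dot y\rangle>0$, and
$$B:=\langle b_0-b_1,\dot y\rangle=\sum_j\langle e_j,\dot y\rangle .$$
Every $\ell\in E_j$ satisfies $\langle b_0-\ell,\dot y\rangle\le B$ and $\langle\ell,y(s_j)\rangle\le\langle b_0,y(s_j)\rangle$. Therefore
$$\langle\ell,\mu\rangle\le\langle\ell,y(0)\rangle\le h(y(0))+s_jB\le h(\mu)+\epsilon+s_jB,$$
so $\Delta_{E_j}\le\epsilon+s_jB$.

Define
$$M_0=\sum_j\frac{\|e_j\|^2}{\langle e_j,\dot y\rangle},\qquad M_1=\sum_j\frac{s_j\|e_j\|^2}{\langle e_j,\dot y\rangle}.$$
Lemma B.1 applied conditionally on $\xi'$ gives $\mathbb EM_0\le q^2/\epsilon$. Applied conditionally on $\xi$, it gives $\mathbb E[M_1\mid\xi]\le q/\tau$. By Markov's inequality, the event $\mathcal G=\{\alpha M_1\le1/4\}$ has probability at least $1/2$ given $\xi$.

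On $\mathcal G$, the choice of $\alpha$ and Cauchy–Schwarz give
$$B-\tau q\le\sum_j\langle e_j,\delta\rangle\le\sum_j\|e_j\|\sqrt{\alpha(2\epsilon+s_jB)}\le\sqrt{\alpha B(2\epsilon M_0+BM_1)}\le\frac B2+2\alpha\epsilon M_0 .$$
Thus $B\le2\tau q+4\alpha\epsilon M_0$. Since $\langle b_0-b_1,y(0)\rangle\le0$, we also have
$$\langle b_0,\nu\rangle\le\langle b_0,y(1)\rangle\le h(y(1))+B\le h(\nu)+\epsilon+\tau q+B .$$
So on $\mathcal G$,
$$\langle b_0,\nu\rangle-h(\nu)\le\epsilon+24\alpha q^2+4\alpha\epsilon M_0 .$$
The left side depends only on $\xi$, and $\mathbb E[M_0\mid\xi,\mathcal G]\le2\,\mathbb E[M_0\mid\xi]$. Averaging first over $\xi'$ given $\xi$ and $\mathcal G$, and then over $\xi$, we obtain
$$\langle g,\nu\rangle-h(\nu)\le\epsilon+32\alpha q^2=\epsilon+128\alpha r^2 .$$
Taking the infimum over $\alpha$ completes the proof. ∎

The next lemma bounds an information ratio in the sense of Russo and Van Roy (2016).

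**Lemma B.2.** *Let $(X,J)$ have full support on $[d]\times\mathcal N$, and let $I_a$ be the mutual information between $J$ and $\sigma_a(X)$. There is a distribution $p$ on actions with*
$$\sum_ap(a)\,\mathbb E[\ell_a(X)-\ell_J(X)]\le2\epsilon+\frac{256v^2r^3}\epsilon\sum_ap(a)I_a .$$

*Proof.* Let $\mu$ be the law of $X$, let $\mu_J$ be its law given $J$, and put $\delta=\mu_J-\mu$. Let $E$ be a Pareto edge attaining
$$\vartheta=\max_{E\ \mathrm{Pareto}}\frac{\mathbb E\langle e,\delta\rangle^2}{\|e\|^2(\Delta_E+\epsilon)} .$$
The quadratic form $u\mapsto\mathbb E\langle u,\delta\rangle^2$ on $\mathcal L$ has, modulo its kernel, an orthonormal basis $u_1,\dots,u_{r'}$ with $r'\le r$. By Cauchy–Schwarz, every $u\in\mathcal L$ satisfies
$$\langle u,\delta\rangle^2\le\mathbb E\langle u,\delta\rangle^2\cdot\sum_i\langle u_i,\delta\rangle^2,$$
and the last sum has mean $r'$. So with $\nu=\mu_J$, the maximum in Lemma 3.3 has mean at most $r\vartheta$. It follows that
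$$h(\mu)-\mathbb E\,\ell_J(X)\le\mathbb E[\langle g,\mu_J\rangle-h(\mu_J)]\le\epsilon+128r^3\vartheta.\tag{8}$$

Let $p$ draw from $\rho_E$ with probability $\epsilon/(\Delta_E+\epsilon)$, and otherwise play an action that is optimal for $\mu$. Its expected loss is at most $h(\mu)+\epsilon$.

Let $D_c$ be the $\ell_1$ distance between the laws of $\sigma_c$ under $\mu_J$ and under $\mu$. Definition 2.1 gives $|\langle e,\delta\rangle|\le v\|e\|\sum_c\rho_E(c)D_c$, and Pinsker's inequality gives $\mathbb ED_c^2\le2I_c$. By Jensen's inequality,
$$\vartheta(\Delta_E+\epsilon)\le2v^2\sum_c\rho_E(c)I_c .$$
Hence $\vartheta\le(2v^2/\epsilon)\sum_ap(a)I_a$. Substituting into (8) proves the lemma. ∎

**Proof of Theorem 3.4.** The left sides of (1) are finitely many convex functions of the variables $p(a)$ and $p(a)Q(b\mid a,\sigma)$, which range over a convex set. They are bounded below because $Q\le1$.

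Suppose that (1) is infeasible. By the theorem of the alternative for convex inequalities (Fan et al., 1957), some convex combination of these functions is at least $3\epsilon$ everywhere. After mixing in a little of the uniform combination, we get a full-support law of $(X,J)$ on $[d]\times\mathcal N$ whose combination is at least $2.5\epsilon$ everywhere.

Now let $Q(\cdot\mid a,\sigma)$ be the law of $J$ given $\sigma_a(X)=\sigma$. Then
$$\mathbb E\log\frac{Q(J\mid a,\sigma_a(X))}{Q_t(J)}=I_a+\mathrm{KL}(\text{law of }J\,\|\,Q_t)\ge I_a .$$
With $p$ from Lemma B.2, the combination is at most $2\epsilon$. It stays below $2.5\epsilon$ when $p$ is perturbed slightly to have full support. This is a contradiction, so (1) is feasible.

Apply (1) with $x=x_t$, sum over $t$, and take expectations. For every $b\in\mathcal N$,
$$\mathbb E\sum_t\big(\ell_{a_t}(x_t)-\ell_b(x_t)\big)\le3\epsilon T+\frac1\eta\,\mathbb E\log\frac{Q_{T+1}(b)}{Q_1(b)}\le3\epsilon T+\frac\Lambda\eta=32\sqrt3\,vr^{3/2}\sqrt{T\Lambda}.$$
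By maximality of $\mathcal N$, some $b\in\mathcal N$ has total loss within $1$ of the best action. ∎

## C Appendix for Section 4: Matching lower bounds

Both proofs draw a hidden vector $z$ and then draw outcomes i.i.d. given $z$. It suffices to bound the average regret of a deterministic learner against the action with the smallest expected loss.

Both games hide information in an additive noise term. For an integer $L\ge1$, let $\mathcal Z=\{-L,\dots,4L-1\}$. Let $\kappa_0$ be the uniform law on $\{0,\dots,L-1\}$ and let $\kappa=\kappa_0*\kappa_0*\kappa_0$. For $|u|\le L$, the shifted law $\kappa(\cdot-u)$ is supported in $\mathcal Z$. Write $D\kappa(s)=\kappa(s-1)-\kappa(s)$. Since $D\kappa_0=(\mathbf 1_L-\mathbf 1_0)/L$, we have
$$\|D\kappa\|_\infty\le L^{-2},\qquad\|D^2\kappa\|_\infty\le2L^{-3}.\tag{9}$$

### C.1 Proof of Theorem 4.1

**The game.** Let $L=K$. The actions are the vectors $a\in\{-1,0,1\}^r$ with exactly one zero, at position $i(a)$. The outcomes are the pairs $(\theta,\zeta)$ with $\theta\in\{0,\pm\mathbf 1_1,\dots,\pm\mathbf 1_r\}$ and $\zeta\in\mathcal Z$. Set
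$$\ell_a(\theta,\zeta)=\frac{1-\langle a,\theta\rangle}2,\qquad\sigma_a(\theta,\zeta)=\zeta+\theta_{i(a)}\prod_{l\ne i(a)}a_l .$$
The dimension is $r$ and $m=5L+2\le7K$. All actions tie under the uniform distribution, and all are distinct vertices. So the game is centered and non-degenerate.

To maximize $\langle a,y\rangle$, one places the zero at a coordinate where $|y_i|$ is smallest and matches signs elsewhere. The maximizers form an edge exactly when this smallest value is positive and attained twice. So the edges are the pairs $a,b$ with $i=i(a)\ne i(b)=j$ that agree outside $\{i,j\}$. For such a pair,
$$\sigma_a-\sigma_b=(a_j\theta_i-b_i\theta_j)\prod_{l\ne i,j}a_l=2(\ell_a-\ell_b)\cdot a_jb_i\prod_{l\ne i,j}a_l .$$
Thus $e=\pm(\sigma_a-\sigma_b)/2$. Signals have absolute value at most $4L$ and $\|e\|_\infty=1/2$, so the game is $8K$-locally observable.

**The adversary.** Draw $z$ uniformly from $\{\pm1\}^r$ and set $\epsilon=Lr^{3/2}/(20\sqrt T)\le1/2$. With probability $1-\epsilon$, the outcome has $\theta=0$ and $\zeta$ uniform on $\mathcal Z$. Otherwise it has $\theta=z_i\mathbf 1_i$ for a uniform $i$, and independently $\zeta\sim\kappa$. The expected regret of action $a$ in one round is
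$$\frac\epsilon r\big(|\{i:a_i\ne z_i\}|-1\big).$$

**The information bound.** The signal lies in $\mathcal Z$ and takes each value there with probability at least $1/(10L)$. Flipping $z_i$ affects its law only if $i(a)=i$. In that case, by (9), each probability changes by at most $2\epsilon/(rL^2)$. The two laws then satisfy $\mathrm{KL}\le\chi^2\le200\epsilon^2/(rL)^2$.

Let $\mathbb P_z$ be the law of the transcript, and let $z^i$ be $z$ with coordinate $i$ flipped. The chain rule gives $\sum_i\mathrm{KL}(\mathbb P_z\|\mathbb P_{z^i})\le200T\epsilon^2/(rL)^2$. By Pinsker's and Jensen's inequalities,
$$\frac1r\sum_i\mathrm{TV}(\mathbb P_z,\mathbb P_{z^i})\le\frac{10\epsilon\sqrt T}{Lr^{3/2}}=\frac12 .$$
Also, $\mathbb P_z(a_{t,i}\ne z_i)+\mathbb P_{z^i}(a_{t,i}\ne-z_i)\ge1-\mathrm{TV}(\mathbb P_z,\mathbb P_{z^i})$. Averaging over $z$ shows that $\mathbb E|\{i:a_{t,i}\ne z_i\}|\ge r/4$ in every round. The regret is therefore at least
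$$\epsilon T\Big(\frac14-\frac1r\Big)\ge\frac{\epsilon T}8=\frac{Kr^{3/2}\sqrt T}{160}.\qquad∎$$

### C.2 Proof of Theorem 4.2

Let $n=4\lfloor(r-1)/8\rfloor$, $N=\lceil e^{n/80}\rceil$ and $L=Kn^2$. Throughout, $n$ is larger than a suitable absolute constant.

**The code.** There is a set $\mathcal C\subset\{\pm1\}^n$ of size $N$ with two properties.

- (a) Distinct $c,c'\in\mathcal C$ satisfy $|\langle c,c'\rangle|\le n/4$.
- (b) For every polynomial $Q$ of degree at most two, the fraction of $\mathcal C$ on which $Q>0$ is at least the corresponding fraction of $\{\pm1\}^n$ minus $N^{-1/4}$.

To see this, draw $N$ independent uniform points. By Hoeffding's inequality, (a) fails with probability at most $N^2e^{-n/32}$. The sets $\{Q>0\}$ have VC dimension $O(n^2)$, so by Sauer's lemma there are $2^{O(n^3)}$ of them on the cube. Each violates (b) with probability at most $e^{-2\sqrt N}$. Both failure probabilities tend to zero.

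**The game.** The outcomes are the pairs $(z,\zeta)\in(\mathcal C\cup\{\circ\})\times\mathcal Z$, together with $n$ special outcomes $j\in[n]$. For $c\in\mathcal C$ and $z\in\{\pm1\}^n$, define the integer
$$G_c(z)=\langle c,z\rangle-3n/4 .$$
We also view $G_c$ as a vector indexed by outcomes, with value zero on $(\circ,\zeta)$ and on special outcomes. We have $G_c(c)=n/4$, and $-n\le G_c(z)\le-n/2$ for all other $z\in\mathcal C$. Hence $G_c+G_{c'}\le0$ on all outcomes whenever $c\ne c'$.

The actions are the pairs $(c,S)$ with $c\in\mathcal C$ and $S\subseteq[n]$, where all pairs $(c,\emptyset)$ are identified. The losses are
$$\ell_{c,S}=\frac12+\frac12\sum_{j\in S}\Big(\mathbf 1_j-\frac{G_c}{n^2}\Big),$$
and they lie in $[0,1]$. On a special outcome, every action receives a non-numeric symbol that identifies the outcome. On $(z,\zeta)$, action $(c,S)$ receives $\zeta+G_c(z)$ if $|S|$ is odd and $\zeta$ if $|S|$ is even.

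The vectors $G_c$ span at most $n+1$ dimensions, so the game has dimension at most $2n+1\le r$. Also $\log k\le\log(N2^n)\le r$.

Fix $y>0$ and put $t_c=\langle G_c,y\rangle/n^2$. The optimal actions minimize $\sum_{j\in S}(y_j-t_c)$. At most one $t_c$ is positive. If none is, the empty action is the unique optimum. If $t_c>0$, the optimal actions are the pairs $(c,S)$ with
$$\{j:y_j<t_c\}\subseteq S\subseteq\{j:y_j\le t_c\}.$$
Any $t_c$ can be made positive, and the coordinates $y_j$ can be chosen freely. So the game is non-degenerate, and its Pareto edges join $(c,S)$ to $(c,S\cup\{j\})$.

Such an edge has $e=\frac12(\mathbf 1_j-G_c/n^2)$ and $\|e\|_\infty=1/2$. On numeric signals $s$, take $f(s)=-s/(2n^2)$ at the odd endpoint and $f(s)=s/(2n^2)$ at the even endpoint. At the odd endpoint, give the symbol of $j$ the value $1/2$. Set all remaining values to zero. These functions represent $e$. Since $|s|\le5L$, the game is $10K$-locally observable.

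**The adversary.** Draw $z$ uniformly from $\mathcal C$. Set $\beta=1/(200\sqrt T)$ and $\epsilon=\beta L/10\le1/2$. With probability $1-\epsilon$, the outcome is $(\circ,\zeta)$ with $\zeta$ uniform on $\mathcal Z$. Otherwise it is $(z,\zeta)$ with $\zeta\sim\kappa$.

Action $(z,[n])$ has expected loss $1/2-\epsilon/8$. The empty action and all actions with $c\ne z$ have expected loss at least $1/2$. We will show that every guess of $z$ based on the transcript is wrong with probability at least $1/5$. The action in each round defines such a guess, so the regret is at least
$$\frac{\epsilon T}{40}=\frac{Kn^2\sqrt T}{80000},$$
which proves the theorem.

*Step 1: linearizing the signals.* In each round the signal has law
$$p_u(s)=\frac{1-\epsilon}{5L}+\epsilon\,\kappa(s-u),\qquad s\in\mathcal Z,$$
where $u=G_c(z)$ or $u=0$ according to the action. Define $\tilde p_u=p_0\,(1+u\varphi)$ with $\varphi=\epsilon D\kappa/p_0$. By (9), $|\varphi|\le10\epsilon/L=\beta$. For $|u|\le2n$ we have $|u\varphi|\le1/2$, so $\tilde p_u$ is a distribution with $\tilde p_u\ge p_0/2\ge1/(20L)$.

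For $|u|\le n$, the bound on second differences in (9) gives $|p_u-\tilde p_u|\le2\epsilon n^2/L^3$. Hence
$$T\cdot\mathrm{KL}(p_u\|\tilde p_u)\le\frac{400\,T\epsilon^2n^4}{L^4}=\frac{4T\beta^2}{K^2}\le10^{-4}.$$
So for $z\in\mathcal C$, replacing $p_u$ by $\tilde p_u$ changes the law of the transcript by at most $0.01$ in total variation. Let $\tilde{\mathbb P}_z$ be the resulting law of the transcript $\tau\in\mathcal Z^T$. It is defined for every $z\in\{\pm1\}^n$, because $|G_c(z)|\le2n$.

*Step 2: information under the uniform prior on the cube.* In this step let $z$ be uniform on $\{\pm1\}^n$ and $\tau\sim\tilde{\mathbb P}_z$. Flipping one coordinate of $z$ changes $u$ by at most $2$, which gives a divergence of at most $8\beta^2$ per round. Since the coordinates of $z$ are independent,
$$I(z;\tau)\le\sum_iI(z_i;\tau\mid z_{-i})\le n\cdot\tfrac12\cdot8\beta^2T=10^{-4}n .$$
Let $\bar{\mathbb P}$ be the marginal law of $\tau$. Put $W_\tau(z)=\tilde{\mathbb P}_z(\tau)/\bar{\mathbb P}(\tau)$ and $M=N^{1/8}$. The variable $\log W_\tau(z)$ has mean $I(z;\tau)$, and its negative part has mean at most $\max_{w>0}(-w\log w)<1$. As $\log M\ge n/640$, Markov's inequality gives
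$$\Pr(W_\tau(z)>M)\le640\,(10^{-4}+1/n)\le0.1 .$$
Writing $\mathbb E_{\rm cube}$ for the average over $z\in\{\pm1\}^n$, we conclude that
$$\sum_\tau\bar{\mathbb P}(\tau)\,\mathbb E_{\rm cube}\min\{W_\tau,M\}\ge\Pr(W_\tau(z)\le M)\ge0.9.\tag{10}$$

*Step 3: transfer to the code.* Fix $\tau=(s_1,\dots,s_T)$. Then
$$\log W_\tau(z)=\text{const}+\sum_t\log\big(1+u_t(z)\varphi(s_t)\big),$$
where each $u_t$ is affine in $z$. For $|x|\le1/2$ we have $|\log(1+x)-x+x^2/2|\le|x|^3$. Moreover, $T(2n\beta)^3\le\log2$ because $T\ge n^6$. So $W_\tau$ is within a factor $2$ of $e^{Q}$ for some polynomial $Q$ of degree at most two.

Apply (b) to $Q-\log w$ and integrate over $w\in(0,M)$. With $\mathbb E_{\mathcal C}$ the average over the code, this gives $\mathbb E_{\mathcal C}\min\{e^Q,M\}\ge\mathbb E_{\rm cube}\min\{e^Q,M\}-N^{-1/8}$. Therefore
$$\mathbb E_{\mathcal C}\min\{W_\tau,M\}\ge\tfrac14\,\mathbb E_{\rm cube}\min\{W_\tau,M\}-N^{-1/8}.\tag{11}$$

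Finally, let $\hat z(\tau)$ be any guess. When $z$ is uniform on $\mathcal C$ and $\tau\sim\tilde{\mathbb P}_z$, its error probability is
$$\sum_\tau\bar{\mathbb P}(\tau)\,\frac1N\sum_{z\in\mathcal C,\ z\ne\hat z(\tau)}W_\tau(z)\ \ge\ \sum_\tau\bar{\mathbb P}(\tau)\,\mathbb E_{\mathcal C}\min\{W_\tau,M\}-\frac MN .$$
By (10) and (11), this is at least $0.225-2N^{-1/8}\ge0.21$. By Step 1, the error probability in the actual game is at least $1/5$. ∎

## D Appendix for Section 5: Other applications

**Proof of Corollary 5.2.** We use the policy discretization of Balcan et al. (2025). For each distribution $\omega$ on $[d]$ whose entries are multiples of $1/T$, let $\pi^{(\omega)}$ play, in every context, an action that is optimal against $\omega$. There are at most $(T+1)^d$ such policies.

Run Algorithm 2 with these policies as $\mathcal N$ and with $\Lambda=d\log(T+1)$. In each round, use the current game, and let $\ell_b$ be the loss vector of the action that policy $b$ chooses. Lemma B.2 uses only that $\ell_J\in P$, so (1) remains feasible. If the current game has no Pareto edge, play its optimal action and leave $Q_t$ unchanged. The proof of Theorem 3.4 then bounds the expected regret against each $\pi^{(\omega)}$ by $56\,vr^{3/2}\sqrt{T\Lambda}$.

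If the contexts are i.i.d., the policy with the smallest expected loss is $\pi^{(\omega)}$, where $\omega$ is the empirical distribution of the outcomes. If the outcomes are i.i.d. with law $\mu$, choose $\omega$ with $\|\omega-\mu\|_1\le d/T$. Then $\pi^{(\omega)}$ is within $d/T$ of optimal in every round. ∎
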